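# Generalized Expectation Consistent Signal Recovery over Infinitely Many Iterations: An Exact Reduction to Eight Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes generalized expectation consistent signal recovery for a bounded number of iterations. This paper treats a large fixed dimension and infinitely many iterations, for nonlinear measurements and bi-unitarily invariant matrices. Under a condition of de Almeida–Thouless type, the state of the algorithm becomes a function of the history of eight order parameters. These obey an exact closed recursion that is Lipschitz-close to an explicit map on $\mathbb R^8$. The map need not be stable: the finite algorithm reproduces each of its hyperbolic invariant sets, whether stationary, periodic, or chaotic. For quantized measurements of a signal of density $\rho\to0$, convergence is lost at measurement ratios of order $\rho\log^{3/2}(1/\rho)$. The threshold depends on the update order, and neither the serial nor the parallel order is always better. For fine quantizers, the Bayes-matched algorithm then oscillates forever with period two, although its state evolution converges.

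## I. Introduction

Receivers with coarse converters and many compressed sensing systems must estimate a vector $x$ from a componentwise nonlinear observation of $\mathbf Ax$. Fletcher et al. [2] addressed this problem with the generalized expectation consistent (GEC) algorithm, which updates the estimates of $x$ and $\mathbf Ax$ in parallel. Generalized vector approximate message passing [3] has the same form. He, Wen, and Jin [1] updated the two estimates in series and called the result GEC signal recovery (GEC-SR). They reported that the parallel order can fail to converge for very sparse signals, and they named small measurement ratios as the difficult regime.

State evolution (SE) cannot settle such questions, because it lets the dimension $N$ grow before the number of iterations. It is proved for a fixed number of iterations in [4]–[6], and for $O(\log N/\log\log N)$ iterations in [7]. For spiked Gaussian matrices, Li and Wei [8] reach $N/\mathrm{polylog}\,N$ iterations. The convergence theorems of [9], [10] also take $N\to\infty$ first. Celentano, Fan, and Mei [11] prove convergence at fixed $N$ for $\mathbb Z_2$ synchronization at high signal strength. None of these results describes, for all time, an algorithm that does not approach a fixed point.

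Statistical physics suggests two mechanisms of failure. Takahashi and Kabashima [12] studied the mismatched SE and identified microscopic instability with the de Almeida–Thouless (AT) instability. Random sequential updating does not change that criterion [13]. Caltagirone, Krzakala, and Zdeborová [14] found a macroscopic instability of the Bayes-matched SE for matrices with nonzero mean. In their setting they reported the variance direction to be stable.

Here we prove that, when the first mechanism is absent, the long-time behavior of GEC is governed by a map on $\mathbb R^8$, however unstable that map is. The result holds on one event for all iterations, and the algorithm is not modified. We then use it to compare the two update orders and to prove permanent oscillation, which arises in the variance direction with zero-mean i.i.d. matrices.

The form of the reduction is borrowed from determining modes and inertial manifolds with delay [15], [16]. The proof uses the conditioning method of [4], [5], [9], a splitting modeled on Haagerup's inequality [17], and strong asymptotic freeness [18], [19].

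*Notations*: For $u,v\in\mathbb C^n$, we write $\langle u,v\rangle=u^Hv/n$ and $\|u\|^2=\langle u,u\rangle$, and $\langle u\rangle$ is the average entry. For random variables, $\langle u,v\rangle=\mathbb E[\bar uv]$. The Wirtinger derivatives in $r$ are $\partial$ and $\bar\partial$, and $W_2$ is the quadratic Wasserstein distance. "W.h.p." means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$. A *side* is an index $i\in\{x,z\}$, with $N_x=N$, $N_z=M$, $\zeta_x=x$, and $\zeta_z=z$.

## II. Problem Description

### A. Observation Model

The observations are
$$y_m=Q(z_m,w_m),\qquad z=\mathbf Ax,\qquad \mathbf A=\mathbf U\mathbf D\mathbf V^H\in\mathbb C^{M\times N},\tag{1}$$
where $x,w,\mathbf U,\mathbf V,\mathbf D$ are independent. We assume the following.

- The entries of $x$ are i.i.d. with mean zero and variance one. Those of $w$ are i.i.d. with finite variance.
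- $\mathbf U$ and $\mathbf V$ are Haar unitary, and $M/N\to\alpha\in(0,\infty)$, with $M=N$ if $\alpha=1$.
- The empirical law of the singular values converges in probability to a compactly supported law other than $\delta_0$. Their largest distance from its support tends to zero in probability.
- $Q$ has at most linear growth and is continuous almost everywhere, for Lebesgue measure times the law of $w$.

Put $P_z=\mathrm{tr}(\mathbf A\mathbf A^H)/M$. Let $m_x,V_x$ be the mean and variance of the law proportional to $p(x)e^{-\eta|x-r|^2}$. Let $m_z,V_z$ be those of $p(y|z)e^{-\eta|z-r|^2}$. Then $\partial m_i=\eta V_i$.

We assume that $m_i$ is $C^2$ in $(r,\eta)$, jointly continuously in $y$. Locally uniformly in $\eta>0$, we assume that $\nabla_rm_i$ is bounded and that $m_i,\partial_\eta m_i,\nabla_rV_i,\partial_\eta V_i$ are $O(1+|r|+|y|)$. Outside Section V, the postulated $p(x)$ and $p(y|z)$ need not be the true ones.

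### B. Quantized Measurements

The model of [1] has $x_n\sim(1-\rho)\delta_0+\rho\,\mathcal{CN}(0,1/\rho)$ and $w_m\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The real and imaginary parts of $z_m+w_m$ pass through a symmetric uniform $B$-bit quantizer with step $\Delta$.

The assumptions above hold in this model. For $m_x$ this follows from (18). For $m_z$ the posterior is strongly log-concave, so its central moments are bounded, and the required derivatives are posterior covariances.

## III. Generalized EC Signal Recovery

The state is $S=(s_x,s_z,v_x,v_z)$, written $(\mathbf r_{2\mathbf x},\mathbf r_{2\mathbf z},\mathbf v_{2\mathbf x},\mathbf v_{2\mathbf z})$ in [1]. Put $\mathbf G=v_x\mathbf A^H(v_x\mathbf A\mathbf A^H+v_z\mathbf I)^{-1}$ and $\gamma_i=\mathrm{tr}(\mathbf G\mathbf A)/N_i$. The linear module computes
$$\begin{aligned}
r_x&=s_x+\frac{\mathbf G(s_z-\mathbf As_x)}{\gamma_x},&\eta_x&=\frac{\gamma_x}{v_x(1-\gamma_x)},\\
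r_z&=s_z+\frac{(\mathbf I-\mathbf A\mathbf G)(\mathbf As_x-s_z)}{1-\gamma_z},&\eta_z&=\frac{1-\gamma_z}{v_z\gamma_z}.
\end{aligned}\tag{2}$$
Thus $r_i=\sum_j\mathbf L_{ij}s_j$ with $\mathrm{tr}\,\mathbf L_{ii}=0$. An *update* of side $i$ evaluates $m_i,V_i$ at $(r_i,\eta_i)$ and sets
$$a_i=\eta_i\langle V_i\rangle,\qquad s_i\leftarrow\frac{m_i-a_ir_i}{1-a_i},\qquad v_i\leftarrow\frac{a_i}{\eta_i(1-a_i)}.\tag{3}$$
The signal estimate is $\hat x=m_x$.

### A. Serial and Parallel Orders

As in [1], start with $s_x=0$ and $v_x=1$, and update side $z$ from $r_z=0$, $\eta_z=1/P_z$. Then update $x$ and $z$ in turn, and call the result $S_0$.

A *serial sweep* updates $x$ and then $z$, which gives exactly GEC-SR. A *parallel sweep* updates both sides from the same state, as in [2]. For either order we write $S_{t+1}=\Phi(S_t)$.

### B. Order Parameters

Define
$$\kappa_i=\frac{\langle\zeta_i,s_i\rangle}{\|\zeta_i\|^2}\in\mathbb C,\qquad \tau_i=\|s_i-\kappa_i\zeta_i\|^2,\qquad \theta(S)=(\kappa_i,\tau_i,v_i)_{i=x,z}\in\mathbb R^8 .$$
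We write $\theta_t=\theta(S_t)$.

## IV. State Evolution

The limit of an update is described by a scalar channel. Put $\mathbf T_x=\mathbf I$, $\mathbf T_z=\mathbf A$, and $\mathbf B_i=\sum_j\kappa_j\mathbf L_{ij}\mathbf T_j$. Let
$$\beta_i=\lim\frac{\mathrm{tr}\,\mathbf T_i^H\mathbf B_i}{\mathrm{tr}\,\mathbf T_i^H\mathbf T_i},\qquad b_{ij}=\lim\frac{\|\mathbf L_{ij}\|_F^2}{N_i},\qquad \omega_i=\lim\frac{\|\mathbf B_i-\beta_i\mathbf T_i\|_F^2}{N_i}+\sum_jb_{ij}\tau_j .\tag{4}$$
The channel is
$$r=\beta_i\zeta_i+n,\qquad n\sim\mathcal{CN}(0,\omega_i)\ \text{independent of }(\zeta_i,y),\tag{5}$$
where $\zeta_x$ has the signal law and $\zeta_z\sim\mathcal{CN}(0,\lim P_z)$. Applying (3) with expectations in place of averages gives a function $s_i$ of $r$ and new parameters $(\kappa_i^+,\tau_i^+,v_i^+)$. A sweep thus defines a map $F$ on $\mathbb R^8$.

Call $\theta$ *regular* if $\tau_i,v_i>0$ and both updates have $0<a_i<1$ and $\tau_i^+>0$. The map $F$ is $C^1$ near such points. The SE orbit is $\bar\theta_t=F^t(\bar\theta_0)$, where $\bar\theta_0=\lim\theta_0$.

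If the true prior and likelihood are used, the orbit stays in the *matched set*
$$\kappa_z=1,\qquad \tau_z=v_z,\qquad \kappa_x=1-v_x,\qquad \tau_x=v_x(1-v_x).$$
Indeed, (4) then gives $\beta_x=1$ and $\omega_x=1/\eta_x$, and makes $z-r_z$ independent of $r_z$ with variance $1/\eta_z$. Each $m_i$ is therefore a true conditional mean, and the tower property returns a matched message. On this set $F$ is the usual two-variable SE.

Let $\chi_i=\mathbb E(|\partial s_i|^2+|\bar\partial s_i|^2)$. Let an update of side $i$ act on $d\in\mathbb R^2$ by
$$d_i\leftarrow\frac{\chi_i}{\tau_i^+}\sum_jb_{ij}\tau_jd_j,$$
and let $\mathbf W(\theta)$ be the resulting $2\times2$ matrix of a sweep. A compact set $\mathcal K$ of regular points satisfies the *AT condition* if, for some $\nu_0<1$,
$$\|\mathbf W(\theta^k)\cdots\mathbf W(\theta^1)\|\le C\nu_0^{2k}\quad\text{for all }k\text{ and all }\theta^1,\dots,\theta^k\in\mathcal K.\tag{6}$$
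At a fixed point this is the microscopic stability condition of [12]. It is not a stability assumption on $F$.

A *history* is a sequence $h=(h_0,h_1,\dots)$ in $\mathcal K$, listed from the present into the past.

**Theorem 1.** *Let $\mathcal K$ satisfy (6). There are $C<\infty$ and $\nu<1$ such that, w.h.p., there is a map $\Xi_N$ from histories to states with the following properties. Put $F_N=\theta\circ\Phi\circ\Xi_N$, and give histories the metric $\sum_j\nu^j|h_j-h'_j|$.*

*(a) The map $\Xi_N$ is $C$-Lipschitz and $\theta(\Xi_N(h))=h_0$. Whenever $F_N(h)\in\mathcal K$,*
$$\Phi(\Xi_N(h))=\Xi_N(F_N(h),h_0,h_1,\dots).$$

*(b) The supremum norm and the Lipschitz constant of $h\mapsto F_N(h)-F(h_0)$ tend to zero in probability.*

*(c) Suppose that the SE orbit is defined and lies in the interior of $\mathcal K$ for $t\ge t_0$. Let $t_*\le\infty$ be the first time after $t_0$ with $\theta_t\notin\mathcal K$, and put $h^t=(\theta_t,\dots,\theta_{t_0},\theta_{t_0},\dots)$. Then, for all $t_0\le t<t_*$,*
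$$\|S_t-\Xi_N(h^t)\|+|\theta_{t+1}-F_N(h^t)|\le C\nu^{t-t_0}.$$
*Moreover, $\sup_{t<t_*}|\theta_{t+1}-F(\theta_t)|\to0$ in probability. The same holds for the $W_2$ distance between the empirical law of $(\zeta_i,r_i)$ in sweep $t$ and the law (5) computed from $\theta_t$.*

In particular, $t_*=\infty$ w.h.p. if $F$ maps $\mathcal K$ into its interior. When $F$ is unstable, $\theta_t$ can depart from $\bar\theta_t$, but it continues to obey $F$.

Part (b) lets us transfer whole invariant sets. Let $\Lambda$ be a compact subset of the interior of $\mathcal K$ with $F(\Lambda)=\Lambda$. Call it *hyperbolic* if the operators $(Y_t)\mapsto(Y_{t+1}-DF(\vartheta_t)Y_t)$ on $\ell^\infty(\mathbb Z)$ have uniformly bounded inverses over all two-sided orbits $(\vartheta_t)$ in $\Lambda$. A uniform splitting into stable and unstable directions implies this.

**Proposition 1.** *(a) If $\Lambda$ is hyperbolic, then w.h.p. there is a continuous injection, commuting with the time shift, from the two-sided orbits $(\vartheta_t)$ in $\Lambda$ to the two-sided trajectories $(S'_t)$ of $\Phi$. Uniformly over orbits, $\sup_t|\theta(S'_t)-\vartheta_t|\to0$ in probability.*

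*(b) Let $\Lambda$ be a cycle whose multipliers lie in the open unit disc. It has a neighborhood such that, w.h.p., if the run of Theorem 1(c) enters it between times $t_0$ and $t_*$, then $S_t$ converges geometrically to the corresponding cycle of $\Phi$.*

Thus a hyperbolic cycle of $F$ gives an exact cycle of the algorithm with the same period, and a horseshoe gives an exact copy of its symbolic dynamics. The proofs are in Appendices A–C.

## V. Results for Very Sparse Signals

Take the model of Section II-B with the true prior and likelihood, and let $\mathbf A$ have i.i.d. $\mathcal{CN}(0,1/N)$ entries. Let $Z_v(y|r)$ be the probability that $r+\mathcal{CN}(0,\sigma^2+v)$ is quantized to $y$, and put $g=\bar\partial\log Z_v$. At $r=z\sim\mathcal{CN}(0,1)$ and $v=0$, define
$$J=\mathbb E|g|^2,\qquad \Gamma=\mathrm{Cov}\left(\frac{2\,\mathrm{Re}(\bar zg)}{\sqrt{2J}},\ \frac{\partial g+|g|^2}{J}\right).$$
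The matrix $\Gamma$ is the normalized Fisher information for the gain and the noise variance. Without quantization, $J=1/\sigma^2$ and $\Gamma=\mathbf I$. Set
$$\ell=\log(1/\rho),\qquad \alpha=c\rho\,\ell^{3/2},\qquad p=\frac1{3c^2J},\qquad \varphi(\psi)=3\int_0^1q(e^{q\psi}-1)\,dq .$$
The two orders have the characteristic polynomials
$$\begin{aligned}
P_{\rm ser}(\lambda)&=(\lambda-1+\Gamma_{11})(\lambda+p\Gamma_{22})-p\Gamma_{12}^2,\\
P_{\rm par}(\lambda)&=(\lambda^2-1+\Gamma_{11})(\lambda^2+p\lambda-p+p\Gamma_{22})-p\Gamma_{12}^2 .
\end{aligned}$$

**Theorem 2.** *Fix $\sigma$, $c$, the quantizer, and the update order, with polynomial $P$. For every sufficiently small $\rho$, the SE orbit converges, and the following hold as $N\to\infty$.*

*(a) If all roots of $P$ lie in the open unit disc, then w.h.p. $S_t$ converges geometrically to a fixed point. Also $\sup_t|\theta_t-\bar\theta_t|\to0$ in probability.*

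*(b) If $B=1$ and $P$ has a root outside the closed unit disc, there are $\delta,C>0$ such that w.h.p. $|\theta_t-\bar\theta_t|\ge\delta$ for some $t\le C\log N$.*

*(c) Suppose $c^2<\sigma^2/3$, and let $\Delta$ and $1/(2^B\Delta)$ be sufficiently small, depending on $\sigma$ and $c$. Then w.h.p. $S_{2t}$ and $S_{2t+1}$ converge geometrically to different states. The distance between the two limiting estimates is bounded below independently of $N$.*

*For $B=1$ and large $\sigma$, there is an interval of $c$ on which the serial order is in case (a) and the parallel order is in case (b). For $B=1$ and small $\sigma$, there is an interval on which the roles are reversed.*

When $\Gamma_{11}<2$, the condition in (a) for GEC-SR reads
$$c^2>\frac{\Gamma_*}{3J},\qquad \Gamma_*=\Gamma_{22}+\frac{\Gamma_{12}^2}{2-\Gamma_{11}}.\tag{7}$$

The oscillation in (c) is explicit. Let $X_-<0<X_+$ be the unique two-cycle of $X\mapsto p\varphi(-X)$. The ratio of the reported variance $v_x$ to its SE value alternates between two numbers. They approach $1+2X_\pm/(3p)$ when we let $N\to\infty$, then $\rho\to0$, and then refine the quantizer. The squared error remains $(2c^2J^2\ell)^{-1}$ to leading order, so what fails is convergence and the reported variance.

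## VI. Conclusion

Under the AT condition, GEC in large finite dimension reduces for all time to a small perturbation of a map on $\mathbb R^8$. The usual SE is the restriction of this map to a two-dimensional invariant set, and the other six directions can decide whether the algorithm converges. This confirms the observation of [1] that the update order matters for very sparse signals, although the serial order is not always the better one.

The results do not cover deterministic Fourier matrices, so they do not describe the particular experiment of [1]. We have not exhibited a chaotic example, and we have not determined the fate of the one-bit run after it leaves its SE orbit.

## Appendix A: The Large-System Limit

In Appendices A–C we enlarge $\mathcal K$ to a small closed neighborhood and increase every $\chi_i$ by a small constant. Condition (6) survives, since it only requires all products of one fixed length to have norm below one. Fix $\nu_0<\nu_1<\nu_2<\nu<1$.

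Write $s_i=\kappa_i\zeta_i+\sqrt{\tau_i}\,u_i$ and call $u=(u_x,u_z)$ the *shape*. A sweep becomes
$$\theta^+=\Theta(\theta,u),\qquad u^+=\Psi(\theta,u).$$
These maps also make sense when $u_i$ is not a unit vector orthogonal to $\zeta_i$.

A *driven trajectory* satisfies $u_{t+1}=\Psi(\theta_t,u_t)$ for an arbitrary sequence $\theta_t\in\mathcal K$. The algorithm itself is driven by its own order parameters. A *reference* is a driven trajectory started from an auxiliary pair $\xi$ of standard Gaussian vectors. Let $R_t^K$ be the shape at time $t$ of the reference started at time $t-K$.

A *program* is a fixed finite sequence of operations starting from $x,z,y$ and auxiliary Gaussian vectors. An operation does one of the following:

- It applies entrywise a function of linear growth.
- It forms an average or an inner product.
- It multiplies by a *spectral matrix*, meaning $f(\mathbf A^H\mathbf A)$, $f(\mathbf A\mathbf A^H)$, $\mathbf Af(\mathbf A^H\mathbf A)$, or an adjoint of these, with $f$ bounded.

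The functions are almost everywhere continuous for the limit laws, and they may depend continuously on scalars already computed. A spectral matrix from side $j$ to side $i$ is *admissible* if $i\ne j$ or its normalized trace tends to zero. Limits of vectors are denoted by the same letters.

**Lemma 1.** *On each side, the joint empirical law of a program converges in $W_2$, in probability. The limit contains a complex linear space $\mathcal N_i$ of jointly circular Gaussian variables, independent of $\zeta_i$, $y$, and the auxiliary variables. Extending the program adds to $\mathcal N_i$ only variables independent of all earlier ones.*

*Let $\mathcal E_i$ consist of the variables orthogonal to $\zeta_i$ and $\mathcal N_i$. Let $e\in\mathcal E_j$ and $e'\in\mathcal E_k$. If $\mathbf L,\mathbf L'$ are admissible and $\mathbf B,\mathbf B'$ are spectral, all mapping into side $i$, then*
$$\mathbf Le\in\mathcal N_i,\qquad \mathbf Bx\in\mathbb C\zeta_i+\mathcal N_i,\tag{8}$$
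$$\langle\mathbf Le,\mathbf L'e'\rangle=\delta_{jk}\langle e,e'\rangle\lim\frac{\mathrm{tr}\,\mathbf L^H\mathbf L'}{N_i},\quad \langle\mathbf Le,\mathbf Bx\rangle=0,\quad \langle\mathbf Bx,\mathbf B'x\rangle=\lim\frac{\mathrm{tr}\,\mathbf B^H\mathbf B'}{N_i}.\tag{9}$$

*Proof.* Condition on $\mathbf D$ and reveal $\mathbf V$ one vector at a time. Keep an outer orthonormal family in the coordinates of $x$, and an inner one in the singular coordinates, with $\mathbf V$ mapping the inner family onto the outer.

To apply $\mathbf V$ or $\mathbf V^H$ to a known vector, subtract its projection on the relevant family. If the remainder tends to zero, drop it. Otherwise normalize it and call it a *query*. Its image, the *answer*, is conditionally uniform on the sphere orthogonal to the other family. It therefore equals a fresh Gaussian vector up to $o(1)$ in norm. Add both vectors to the families, and treat $\mathbf U$ in the same way. Convergence follows by induction. In the limit, each answer is a standard Gaussian independent of everything before it.

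The first query is $x$, with answer $g_0$. The next is proportional to $\mathbf Dg_0$, with answer proportional to $z$. Let $\mathcal N_i$ be the span of the other outer answers on side $i$.

A vector $e\in\mathcal E_j$ is a combination of outer queries other than $x$. Its inner image is thus a combination of inner answers other than $g_0$. Inner answers are independent of one another and of the singular values, which gives (9).

After multiplication by an admissible function of the singular values, this image is orthogonal to all inner answers of the matrix applied next. If $i=z$, it is also orthogonal to $\mathbf Dg_0$. It is therefore a combination of the remaining inner queries, so $\mathbf Le\in\mathcal N_i$. The same argument applies to $\mathbf Bx$ after removing the component along $g_0$ or $\mathbf Dg_0$. ∎

Call a variable *clean* if it is orthogonal to $\mathcal N_i$. We use Stein's identity conditionally on $(\zeta,y)$: for $g,n,n'\in\mathcal N_i$,
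$$\langle g,f(n,n')\rangle=\langle g,n\rangle\,\mathbb E\partial_nf+\langle g,n'\rangle\,\mathbb E\partial_{n'}f.\tag{10}$$

**Lemma 2.** *In the limit, a sweep takes a clean state with parameters $\theta$ to a clean state with parameters $F(\theta)$, and (5) holds. Two equally driven trajectories started from unit shapes in $\mathcal E_x\times\mathcal E_z$ satisfy $\lim\|u_k-u'_k\|\le C\nu_0^k$.*

*Proof.* Equations (8) and (9) give (4) and (5). The output is clean by (10), since $\mathbb E\partial s=0$.

For two trajectories, the noises $n,n'$ of an update have the same variance $\omega$. By (9), their correlation $\varrho=\langle n,n'\rangle/\omega$ satisfies
$$\omega(1-\varrho)=\sum_jb_{ij}\tau_j(1-\langle u_j,u'_j\rangle).$$
The complex Hermite expansion gives
$$\langle s,s'\rangle=\sum_{a,b\ge0}c_{ab}\varrho^a\bar\varrho^b,\qquad c_{ab}\ge0,\qquad \sum(a+b)c_{ab}\le\omega\chi .\tag{11}$$
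Since $|1-\varrho^a\bar\varrho^b|\le(a+b)|1-\varrho|$, the vector $d_i=|1-\langle u_i,u_i'\rangle|$ obeys $d^+\le\mathbf Wd$. Now apply (6). ∎

The next lemma covers every perturbation that a program can produce, including those correlated with the matrix.

**Lemma 3.** *Let $\mathcal J$ be the product of the derivatives $D_u\Psi$ over $k$ consecutive sweeps of a reference. For every program vector $f$,*
$$\lim\|\mathcal Jf\|\le C\nu_1^k\lim\|f\|.$$
*The constant depends on neither the reference nor the program.*

*Proof.* **Step 1: one update.** Define the real-linear operator
$$\mathcal Df=\partial s\,f+\bar\partial s\,\bar f-r\,\mathbb E[\partial\partial s\,f+\bar\partial\partial s\,\bar f].$$
Differentiating (3) gives
$$\delta s=\mathcal D\,\delta r+c_1s+c_2\big(\partial_\eta m-\mathbb E[\partial\partial_\eta m]\,r\big)$$
with scalars $c_1,c_2$. The last two terms are clean by (10).

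Let $g,n'\in\mathcal N$, and let $f$ be a function of $(\zeta,y,n')$. In (10), the terms containing $\langle g,n\rangle$ cancel against the last term of $\mathcal D$. This leaves
$$\langle g,\mathcal Df\rangle=\langle g,n'\rangle\,\mathbb E\big[\partial s\,\partial f+\bar\partial s\,\overline{\bar\partial f}\,\big].$$
For $f\in\mathbb C\zeta+\mathcal N$ the right side vanishes. Hence $\mathcal D(\mathbb C\zeta+\mathcal N)$ is clean and $\mathcal D^*\mathcal N\subset\mathcal E$, where adjoints refer to $\mathrm{Re}\langle\cdot,\cdot\rangle$.

Taking for $f$ a unimodular multiple of the output $s'$ of any update on the same side gives
$$|\langle s',\mathcal D^*g\rangle|\le\sqrt{\chi\chi'}\,|\langle n',g\rangle|.\tag{12}$$
Splitting $g$ into a multiple of $n$ and an independent part, whose images are orthogonal, gives
$$\|\mathcal Dg\|^2,\ \|\mathcal D^*g\|^2\le\chi\|g\|^2+C|\langle n,g\rangle|^2.\tag{13}$$

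**Step 2: clean tangents.** The derivatives of $\mathbf L_{ij}$ in $v_x,v_z$ are admissible. By (8), a clean tangent has $\delta r\in\mathbb C\zeta+\mathcal N$, so it stays clean. After one sweep it satisfies $f_i\in\mathcal E_i$ and $\mathrm{Re}\langle u_i,f_i\rangle=0$.

For such a tangent, $\delta r=g\in\mathcal N_i$ with
$$\|g\|^2=\sum_jb_{ij}\tau_j\|f_j\|^2,\qquad \langle n,g\rangle=\sum_jb_{ij}\tau_j\langle u_j,f_j\rangle .$$
The second quantity is imaginary, so the law of $r$ is unchanged to first order. No scalar varies, and $f_i^+=\mathcal Dg/\sqrt{\tau_i^+}$.

Only the part of $g$ along $\mathrm in$ contributes to $\langle s,\mathcal Dg\rangle$. Differentiating (11) along $|\varrho|=1$ gives $|\langle s,\mathcal Dg\rangle|\le\chi|\langle n,g\rangle|$. Thus $d_i=|\langle u_i,f_i\rangle|$ and $d'_i=\|f_i\|^2$ obey
$$d^+\le\mathbf Wd,\qquad d'^+\le\mathbf Wd'+C|d|^2 .$$
Clean tangents therefore decay as $C\nu_0^k$.

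**Step 3: the component in $\mathcal N$.** Absorb the factors $\sqrt{\tau_j}$ into the matrices and the factors $1/\sqrt{\tau_i^+}$ into the outputs. Identify each update with the message it produces. If $a$ reads $b$ through $\mathbf L_{ab}$, give this edge the weight $\chi_a\lim\|\mathbf L_{ab}\|_F^2/N_a$. Let $W(\pi)$ be the product of the weights along a path $\pi$. By (6), the paths between two messages $j$ sweeps apart have total weight at most $C\nu_0^{2j}$. In both orders, each message is read by at most one update of each side.

Attach a unit $g\in\mathcal N$ to one final message. Clean terms do not affect the pairing with $g$. The pairing is therefore propagated backward by
$$g_b=\sum_{a\text{ reads }b}\mathbf L_{ab}^*\mathcal D_a^*g_a,\qquad \mathbf L_{ab}^*=(N_b/N_a)\mathbf L_{ab}^H .$$
By Step 1 and Lemma 1, the summands lie in $\mathcal N$ and are orthogonal. By (13), $\|g_b\|^2$ propagates with the edge weights, apart from source terms $C|\langle n_a,g_a\rangle|^2$ and factors $N_b/N_a$, which telescope.

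To bound a source term, expand $g_a=\sum_\pi g_\pi$ over the paths joining $a$ to the final message. Let $\pi$ be $a,a_1,a_2,\dots$, and let $\pi'$ be $\pi$ with $a$ removed. Define a mirror path $\pi^*=(a,b_1,b_2,\dots)$ into the past, in which $b_l$ is the message on the side of $a_l$ that its predecessor reads.

By (9), only the part of $n_a$ coming from $b_1$ pairs with $g_\pi$. Cauchy–Schwarz for the trace, followed by (12), gives
$$\sqrt{\chi_a}\,|\langle n_a,g_\pi\rangle|\le\sqrt{W(a_1,a)\,W(a,b_1)\,N_a/N_{a_1}}\ \sqrt{\chi_{b_1}}\,|\langle n_{b_1},g_{\pi'}\rangle| .$$
The same step applies to the pair $(n_{b_1},g_{\pi'})$, and so on. If the mirror path reaches $\xi$, the term vanishes, because $\xi$ is centered and independent of $(\zeta,y,\mathcal N)$. Otherwise it is at most $C\sqrt{W(\pi)W(\pi^*)}$.

The map $\pi\mapsto\pi^*$ is injective, since $\pi$ is determined by its sequence of sides. All paths from $a$ into the past have bounded total weight. If $a$ lies $j$ sweeps before the end, Cauchy–Schwarz now gives $|\langle n_a,g_a\rangle|^2\le C\nu_0^{2j}$.

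It follows that the $\mathcal N$-component of the tangent after $k$ sweeps is at most $C\sqrt k\,\nu_0^k\|f\|$. In each sweep this component feeds the clean part through a bounded operator. Step 2 then gives the total bound $Ck^{3/2}\nu_0^k\|f\|$. ∎

## Appendix B: Contraction at Finite Size

At finite $N$, the derivative of a sweep is built from three kinds of blocks:

- spectral matrices;
- bounded *entrywise blocks* $f\mapsto\partial s\odot f+\bar\partial s\odot\bar f$;
- rank-one blocks $f\mapsto q\,\mathrm{Re}\langle q',f\rangle$, where $q,q'$ are program vectors.

We use two published facts. A family of matrices *converges strongly* if, for each $*$-polynomial $P$ in it, the spectral law of $P^HP$ converges and $\|P\|^2$ converges to the right end of the limiting support.

- **(F1)** A strongly convergent deterministic family remains so, almost surely, when an independent GOE matrix is adjoined [19, Sec. 4.2].
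- **(F2)** Consider a function of independent Haar unitaries of sizes at least $n$ that is $L$-Lipschitz in Frobenius norm. It deviates from its mean by $\epsilon$ with probability at most $2e^{-cn\epsilon^2/L^2}$, for a universal $c>0$ and large $n$ [20, Thm. 5.17].

**Lemma 4.** *Fix $k$ consecutive sweeps of a reference. The entrywise blocks can be changed on $o(N)$ coordinates so that, w.h.p., the derivative across any $k'\le k$ consecutive sweeps among them has operator norm at most $C\nu_1^{k'}$. The constant depends on neither $k$ nor the reference.*

*Proof.* Round the entrywise blocks and the singular values to a fine grid whose boundaries have limiting mass zero. This partitions the coordinates into finitely many cells. Cells of limiting mass zero contain $o(N)$ coordinates, which we move to cells of positive mass. For the singular values this is a small change in norm, because there are no outliers. With a fine enough grid, it suffices to bound the resulting operator $\mathcal J$.

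Put $\mathcal H=\mathcal J^*\mathcal J$. By Lemma 3 and duality, there is $\lambda_0\le C\nu_1^{2k'}$ such that
$$\lim\mathrm{Re}\langle q,\mathcal H^lq\rangle\le\lambda_0^l\lim\|q\|^2\tag{14}$$
for every program vector $q$ and every $l$.

*Decoupling.* Let $\mathbf P$ be the revealed outer family of $\mathbf V$. Let $\mathbf P'$ be a uniform family of the same size, obtained by orthonormalizing auxiliary Gaussians. Choose a unitary $\mathbf R$, depending only on these families, that maps $\mathbf P$ to $\mathbf P'$ and is the identity off their span. Then $\mathbf V'=\mathbf R\mathbf V$ is Haar and independent of the revealed data. Define $\mathbf U'$ likewise.

Build $\mathcal H'$ from $\mathbf U',\mathbf V'$, omitting the rank-one blocks. By telescoping, $\mathcal H-\mathcal H'$ is, up to $o(1)$, a finite sum of program vectors $q_a$ times bounded functionals. Applying (14) to a Gaussian $q$ shows that the normalized trace of $\mathcal H'^l$ is at most $\lambda_0^l+o(1)$.

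*The norm of $\mathcal H'$.* Represent real-linear maps on $(f_x,\bar f_x,f_z,\bar f_z)\in\mathbb C^{2(N+M)}$. An off-diagonal $N\times N$ block $\mathbf X$ of a GOE matrix of this size yields the GUE matrix $((1+\mathrm i)\mathbf X+(1-\mathrm i)\mathbf X^T)/2$ and its conjugate.

As in [18], couple $\mathbf V'$ to this GUE matrix by giving them the same ordered eigenvectors. Then $\mathbf V'$ is within $o(1)$ in norm of $e^{2\pi\mathrm iF_{\rm sc}}$ applied to it, where $F_{\rm sc}$ is its limiting spectral distribution function. Treat $\mathbf U'$ in the same way. Thus $\mathcal H'$ is approximated in norm by polynomials in one GOE matrix, the cell projections, and the partial identities between blocks.

By Haar invariance we may permute coordinates so that every nonempty intersection of cells has positive limiting mass. The projections and partial identities then generate a fixed finite-dimensional algebra with a faithful limiting trace, so they converge strongly. Fact (F1) and the trace bound give $\|\mathcal H'\|\le\lambda_0+o(1)$.

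*No outliers.* Suppose that $\mathcal H$ has an eigenvalue above $\lambda_0+\epsilon$. Its unit eigenvector must have overlap at least $c\epsilon$ with some $q_a$. Then $\mathrm{Re}\langle q_a,\mathcal H^lq_a\rangle\ge c^2\epsilon^2(\lambda_0+\epsilon)^l$, which contradicts (14) for large $l$. ∎

**Lemma 5.** *There are $k$ and $\delta>0$ such that the following holds w.h.p. for each fixed reference, whatever its length. Within distance $\delta$ of its points, $\Theta$ and $\Psi$ have derivatives bounded by $C$. Every product of $k$ derivatives $D_u\Psi$, evaluated within $\delta$ of $k$ consecutive points, has norm at most $\nu_2^k\le1/2$.*

*Proof.* The limit laws of $(r,y)$ range over a $W_2$-compact set determined by $\mathcal K$. Given $\epsilon$, uniform continuity and uniform integrability provide a $\delta$ that does not depend on the reference and has the following property. Moving by $\delta$ changes the scalars, the spectral blocks, and the rank-one blocks by at most $\epsilon$. It changes each entrywise block by at most $\epsilon$ outside $\epsilon N$ coordinates. This gives the first claim.

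Up to $O_k(\epsilon)$, the product is thus the operator of Lemma 4 with a bounded entrywise term added to each entrywise block. Each added term is supported on at most $2\epsilon N$ coordinates. Expand in these terms. Those with at most one insertion sum to at most $Ck\nu_1^k$. Choose $k$ so that this is at most $\nu_2^k/2$ and $\nu_2^k\le1/2$.

Every other term contains two sparse insertions separated by an operator $\mathcal M$, which maps a perturbation of some $s_i$ to that of a later $r_j$. It remains to show that
$$\sup|\mathrm{Re}\langle q,\mathcal Mf\rangle|\le o_\epsilon(1)\quad\text{w.h.p.},\tag{15}$$
where $f,q$ range over $2\epsilon N$-sparse unit vectors and the bound does not depend on the reference.

Condition on the revealed data. A unit combination of $\zeta_i$ and outer answers has the limit law of a multiple of $\zeta_i$ plus an independent Gaussian. Hence, w.h.p., every such combination has norm at most $\varpi(\epsilon)$ on every set of $2\epsilon N$ coordinates. Here $\varpi(\epsilon)\to0$, and $\varpi$ does not depend on the number of answers.

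Fix $f$ and $q$. The projection of $f$ on these combinations has norm at most $\varpi(\epsilon)$. The remainder enters $\mathcal M$ only through spectral matrices and inner products. The proof of (8) uses only that its input is known and orthogonal to $\zeta_i$ and the answers, so it applies to this remainder. As in Step 2 of Lemma 3, every later $\delta r_j$ is then, up to $o(1)$, a bounded combination of $\zeta_j$ and answers. Therefore
$$|\mathrm{Re}\langle q,\mathcal Mf\rangle|\le C_k\varpi(\epsilon)$$
with conditional probability $1-o(1)$, uniformly in $f$ and $q$.

This quantity is a $C_k$-Lipschitz function of the unrevealed Haar blocks. By (F2), it exceeds $C_k\varpi(\epsilon)+\epsilon^{1/4}$ with probability at most $2e^{-c_kN\sqrt\epsilon}$. The sparse pairs have a $1/4$-net of size $e^{O(N\epsilon\log(1/\epsilon))}$. A union bound proves (15). ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

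Say that a driven trajectory is *captured* at time $T$ if $\|u_T-R_T^{K_0}\|\le\delta_1$.

**Lemma 6.** *There are $K_0$ and $\delta_1$ such that, w.h.p., for all driving sequences, every trajectory captured at time $T$ satisfies*
$$\|\partial u_t/\partial u_j\|\le C\nu_2^{t-j}\quad(T\le j\le t),\qquad \|u_t-R_t^K\|\le C\nu_2^K\quad(K\le t-T).$$

*Proof.* Choose $\delta_1$ so that $k$ sweeps cannot enlarge a distance $\delta_1$ beyond $\delta/2$. Apply Lemmas 2 and 5 to a finite net of driving sequences of length at most $K_0+k$. By Lipschitz continuity, their conclusions extend to all such sequences, with radius $\delta/2$. In particular,
$$\|R_{t+j}^{K_0+j}-R_{t+j}^{K_0}\|\le C\nu_0^{K_0}\qquad(0\le j\le k).$$
This is a single event, and it does not involve $t$.

Put $e_t=\|u_t-R_t^{K_0}\|$. If $e_t\le\delta_1$, then
$$e_{t+k}\le e_t/2+C\nu_0^{K_0},\qquad e_{t+j}\le C_ke_t+C\nu_0^{K_0}\quad(j\le k).$$
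For large $K_0$, a captured trajectory is thus recaptured every $k$ sweeps. Lemma 5 gives the first bound.

A reference has $e_t=0$ after $K_0$ sweeps, so it is captured at every later time. Hence $u$ and the reference started at $t-K$ are captured at a common time no later than $t-K+K_0+k$, and so is the segment joining them. Integrating the first bound along this segment gives the second. For $K<K_0+k$ the second bound is trivial. ∎

**Lemma 7.** *For every $\epsilon>0$ there is $K$ such that the following holds w.h.p. For every trajectory captured at time $T$ and every $t\ge T+K$, the error $E_t=\Theta(\theta_t,u_t)-F(\theta_t)$ satisfies*
$$|E_t|\le\epsilon,\qquad \|\partial E_t/\partial\theta_j\|\le\epsilon\nu^{t-j}\quad(T\le j\le t),\qquad \|\partial E_t/\partial u_T\|\le\epsilon\nu^{t-T}.$$
*The empirical laws in sweep $t$ are within $\epsilon$ of (5) in $W_2$.*

*Proof.* Replacing $u_t$ by $R_t^K$ costs $C\nu_2^K$. Lemma 2 and a finite net then give the claims about $|E_t|$ and the laws. Since $\nu_2<\nu$, Lemma 6 gives the derivative bounds whenever $t-j$ exceeds some $K_1(\epsilon)$.

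For the remaining derivatives, note that along a reference the tangent generated by changing $\theta_j$ is clean. Each of its $\delta r$ is therefore a combination of $\zeta$ and answers, and it has small norm on small sets of coordinates. By the first paragraph of the proof of Lemma 5, the derivative changes little when the blocks are replaced by those of a nearby trajectory. The modulus of continuity depends on $K_1$ but not on the length of the reference.

Consequently, for large $K$, each remaining derivative is uniformly close to a difference quotient with a fixed small step. That quotient is small because $|E_t|$ can be made arbitrarily small. The steps stay inside the enlarged $\mathcal K$. ∎

*Proof of Theorem 1.* Drive by $\theta_{-j}=h_j$. By Lemma 6, at fixed $N$ the shapes $R_0^K$ converge geometrically as $K\to\infty$, and the limiting trajectory is captured at all times. Let $\Xi_N(h)$ have parameters $h_0$ and this limiting shape.

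Outputs of $\Psi$ are exactly normalized and orthogonal to $\zeta_i$, so $\theta(\Xi_N(h))=h_0$. The identity $\Psi(h_0,R_0^K)=R_1^{K+1}$ gives the invariance in (a).

For the Lipschitz bounds, change one $h_j$ at a time. For small changes, integrate the derivative bounds of Lemmas 6 and 7. For changes bounded away from zero, both shapes are within $C\nu_2^j$ of a common reference, and $\sup|F_N-F|\to0$. This proves (a) and (b).

In the limit, the state of the actual run is clean at every fixed time. By Lemma 2 it is captured w.h.p. at $T=t_0+K_0$. Until $t_*$ it is a driven trajectory. Both $u_t$ and the shape of $\Xi_N(h^t)$ are within $C\nu_2^{t-T}$ of $R_t^{t-T}$, which gives the displayed bound in (c). The uniform limits follow from Lemma 7 for large $t$ and from Lemma 2 for bounded $t$. ∎

*Proof of Proposition 1.* We use the standard shadowing argument [21]. Seek $\theta'_t=\vartheta_t+Y_t$ with $\theta'_{t+1}=F_N(\theta'_t,\theta'_{t-1},\dots)$. This equation is
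$$Y_{t+1}-DF(\vartheta_t)Y_t=\big[F(\theta_t')-F(\vartheta_t)-DF(\vartheta_t)Y_t\big]+\big[F_N(\theta'_t,\dots)-F(\theta'_t)\big].$$
On a small ball of $\ell^\infty(\mathbb Z)$, the right side has a small Lipschitz constant, and it is $o(1)$ at $Y=0$. By hyperbolicity and Banach's theorem, the ball contains a unique solution, of size $o(1)$. By Theorem 1(a), $S_t'=\Xi_N(\theta'_t,\theta'_{t-1},\dots)$ is a trajectory of $\Phi$.

Uniqueness gives commutation with the shift. Together with compactness, it gives continuity in the product topology. Two orbits with the same image are $o(1)$-close, so they coincide by the same uniqueness applied to $F$. This proves (a).

In (b), a sequence that obeys $F$ up to $o(1)$ and enters a small neighborhood of the cycle stays near the cycle. Its difference $Y_t$ from the exact periodic solution then satisfies
$$|Y_{t+1}-DF(\vartheta_t)Y_t|\le\epsilon\sum_{j\ge0}\nu^j|Y_{t-j}|+C\nu^t$$
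with $\epsilon$ small. Hence $Y_t\to0$ geometrically. Theorem 1(a) and (c) transfer this to $S_t$. ∎

## Appendix D: Proof of Theorem 2

### A. The Map as $\rho\to0$

Use the coordinates
$$\begin{aligned}
X&=\ell\big(\sqrt{2J}\,(\mathrm{Re}\,\kappa_x-1+\tau_x),\ J(v_x-\tau_x)\big),\\
Y&=\ell\big(\sqrt{2J}\,(\mathrm{Re}\,\kappa_z-1),\ J(\tau_z-v_z)\big),
\end{aligned}$$
together with $\ell\tau_x$, $\ell\,\mathrm{Im}\,\kappa_x$, $\ell\,\mathrm{Im}\,\kappa_z$, and $\ell(v_z-1/J)$. We claim that the updates converge in $C^1$, on compact sets with $\ell\tau_x,\ell v_x>0$, to
$$z:\ \ Y\leftarrow(\mathbf I-\Gamma)X,\qquad\qquad x:\ \ X\leftarrow\big(Y_1,\ p\varphi(Y_2-X_2)\big).\tag{16}$$
In the limit, the $x$-update also sets $\ell\tau_x$ to $T_0=1/(2c^2J^2)$ and copies $\mathrm{Im}\,\kappa_z$ to $\mathrm{Im}\,\kappa_x$. The $z$-update sets $\mathrm{Im}\,\kappa_z$ to zero and $\ell(v_z-1/J)$ to a linear function of the $x$-coordinates. These four coordinates contribute only zero eigenvalues.

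*Linear module.* The limiting spectrum of $\mathbf A\mathbf A^H$ lies within $O(\sqrt\alpha)$ of one. Up to $O(\sqrt\alpha)$ in $C^1$, (2) and (4) give
$$\begin{aligned}
\beta_x&=\kappa_z,&\alpha\omega_x&=|\kappa_z-\kappa_x|^2+\tau_x+\tau_z,&\alpha/\eta_x&=v_x+v_z,\\
\beta_z&=\kappa_x,&\omega_z&=\tau_x,&1/\eta_z&=v_x .
\end{aligned}\tag{17}$$

*Side $z$.* Put $v=1/\eta_z$ and $\tilde J=-\mathbb E\partial g$. Since $m_z=r+vg$, we have
$$s_z=r+g/\tilde J,\qquad v_z=1/\tilde J-v .$$
Because $\sigma>0$, the output parameters are smooth in $(\beta,\omega,v)$ up to the point $(1,0,0)$. It suffices to linearize there.

Both $\kappa_z-1$ and $\tau_z-v_z$ vanish along the matched direction $(-1,1,1)$, so we may take $\omega=0$. To first order,
$$\kappa_z=\beta+\frac{\mathbb E[\bar zg]}{J},\qquad \tau_z-v_z=v+\frac{\mathbb E[\partial g+|g|^2]}{J^2}.$$
The variables $2\,\mathrm{Re}(\bar zg)$, $2\,\mathrm{Im}(\bar zg)$, and $\partial g+|g|^2$ are the scores of $Z_v(y|\beta z)$ for $\mathrm{Re}\,\beta$, $\mathrm{Im}\,\beta$, and $v$. To first order, their means equal minus the Fisher matrix times the parameter error. Independence of the real and imaginary channels shows that the second score has variance $2J$ and is uncorrelated with the other two. This gives the $z$-update.

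*Side $x$.* Put $\Omega=\eta/\rho\sim cJ\ell^{3/2}$, $k=\Omega/(1+\Omega)$, $q=k\eta|r|^2$, and $e^{\ell'}=(1-\rho)(1+\Omega)/\rho$. Then $\ell'\sim\ell$, and
$$\pi=\frac1{1+e^{\ell'-q}},\qquad m_x=k\pi r,\qquad \eta V_x=k\pi\big(1+(1-\pi)q\big).\tag{18}$$
The variable $q$ is exponential, with mean $q_1=k(\Omega|\beta|^2+\eta\omega)$ given $x\neq0$ and mean $q_0=k\eta\omega$ given $x=0$. Using $\pi=(1-\pi)e^{q-\ell'}$, we obtain
$$\frac{\mathbb E[\pi f(q)]}{\rho}=\int_0^\infty\pi f\,e^{-q/q_1}\frac{dq}{q_1}+\frac1{(1+\Omega)q_0}\int_0^\infty(1-\pi)f\,e^{q(1-1/q_0)}\,dq .\tag{19}$$
Also $\mathbb E[\bar xm_x]=k\beta\int_0^\infty\pi q\,e^{-q/q_1}dq/q_1^2$.

By (17), $\psi=\ell\log(\eta\omega)$ tends to $Y_2-X_2$, and $1-1/q_0=(\psi+o(1))/\ell$. On the scale $q/\ell$, the factor $1-\pi$ tends to the indicator of $[0,1]$, with an exponential tail. Dominated convergence gives
$$\ell\,\mathbb EV_x\to\frac1{c^2J^2}\int_0^1qe^{q\psi}dq,\qquad \frac{\mathbb E[\bar xm_x]}{\beta},\ \frac{\mathbb E|m_x|^2}{|\beta|^2}=1-\frac{T_0+o(1)}{\ell}.$$
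Differentiation in a scaled variable inserts a factor $O(1+q/\ell)$ into the remainder integrals, so these limits hold in $C^1$. The correction by $a_x=\eta\,\mathbb EV_x$ in (3) is polynomially small in $\rho$. This gives the $x$-update.

### B. The AT Condition and Part (a)

Formula (19) gives $\chi_x=O(\rho\sqrt\ell)$. Also $\chi_z=O(1)$, $b_{xx},b_{xz}=O(1/\alpha)$, $b_{zx}=O(1)$, and $b_{zz}=O(\alpha)$. On compact sets as above, the updates act on $d$ by
$$d_x\leftarrow O(1/\ell)\,d_x+O(1)\,d_z,\qquad d_z\leftarrow O(1/\ell)\,d_x+O(\alpha)\,d_z .$$
In the norm $\max(|d_x|,\sqrt\ell\,|d_z|)$, a sweep has norm $O(\ell^{-1/2})$. Hence (6) holds for small $\rho$.

The SE orbit is matched, so it has $X,Y=o(1)$. On the matched set, the limit map is constant after two sweeps. For small $\rho$ the orbit therefore converges, and from $t=2$ on it lies within $o(1)$ of the fixed point of the limit map.

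Put $\mathbf S=\mathrm{diag}(1,0)-\mathrm{diag}(1,p)\Gamma$ and $\mathbf E=\mathrm{diag}(0,1)$. The linearizations of (16) are
$$\text{serial: }X^{t+1}=\mathbf SX^t,\qquad\text{parallel: }X^{t+1}=\mathbf SX^{t-1}-p\mathbf E(X^t-X^{t-1}),\tag{20}$$
with $X^{-1}=X^0$ for our starting state. Their characteristic polynomials are $P_{\rm ser}$ and $P_{\rm par}$. If all roots lie in the open unit disc, the limit of the SE orbit is an attracting fixed point of $F$. Theorem 1(c) and Proposition 1(b) give part (a).

### C. Escape from an Unstable Fixed Point

Let *run $\mu$* use the same $y$ with the matrix $(1+\mu)\mathbf A$. After rescaling $s_x$ and $v_x$, this is the algorithm with matrix $\mathbf A$ and a postulated prior dilated by $1+\mu$. Append $\ell\mu$ to $\theta$ as a constant ninth coordinate. Appendices A–C still apply, with $\mu$ entering the denoiser as $\eta$ does.

In (18), $\mu$ affects only $k$ and $\ell'$, and it drops out of the limit map. It acts through the start, where $r_z=0$ and $v=(1+\mu)^2$. Up to $O(\sqrt\alpha)$, the first $x$-update has $\beta=\mathbb E[\bar zg]/\tilde J$ and $\eta\omega=\mathbb E|g|^2/\tilde J$. The derivative of $X^0$ in $\ell\mu$ thus tends to
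$$\dot X^0=\Big(\sqrt{2J}\,\partial_\mu\mathrm{Re}\,\beta,\ \ p(J/\tilde J)^2\,\partial_\mu\log(\eta\omega)\Big).\tag{21}$$

**Lemma 8.** *Suppose that the solution of (20) started from $\dot X^0$ grows exponentially. Then there is a ball $\mathcal B$ around the limiting fixed point such that, for every small $\rho$, w.h.p. the run lies outside $\mathcal B$ at some time $2\le t\le C\log N$. The radius is independent of $\rho$ and locally uniform in the coefficients of the limit map and in $\dot X^0$.*

*Proof.* Let $\mathbf M$ be the derivative of the limit map, and let $\Pi$ be its spectral projection for the eigenvalues of modulus above one. Let $\mathcal C$ be the cone $|(\mathbf I-\Pi)e|\le|\Pi e|$. In an adapted norm there are $\epsilon_0>0$ and $\lambda_1>1$ such that
$$0\ne e\in\mathcal C,\quad |e^+-\mathbf Me|\le2\epsilon_0|e|\quad\Longrightarrow\quad e^+\in\mathrm{int}\,\mathcal C,\quad |e^+|\ge\lambda_1|e|.$$
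Choose $\mathcal B$ so that $\|DF-\mathbf M\|\le\epsilon_0$ on the doubled ball $2\mathcal B$ for small $\rho$. By hypothesis, the limiting tangent enters the interior of $\mathcal C$ at some time $t_1\ge2$. For small $\rho$, so does the derivative of the SE orbit in $\mu$, which then stays there and grows. Fix such a $\rho$.

Consider two runs with distinct $\mu,\mu'=o(1)$, and let $e_t=\theta_t-\theta_t'$. For fixed $t$, the quotient $e_t/(\mu-\mu')$ converges to the SE derivative, by the equicontinuity argument of Lemma 7. Both runs are captured at $T=t_1+K_0$, with $\|u_T-u_T'\|\le C|e_T|$.

While both runs remain in $2\mathcal B$, Lemma 7 gives, for $t\ge T+K(\epsilon)$,
$$|e_{t+1}-\mathbf Me_t|\le\epsilon_0|e_t|+C\epsilon\sum_{j=T}^t\nu^{t-j}|e_j| .$$
If $|e_j|$ has been increasing and $\epsilon$ is small, the right side is at most $2\epsilon_0|e_t|$. By induction, $|e_t|\ge c'|\mu-\mu'|\lambda_1^t$ for some $c'>0$. Hence, for fixed $m$, w.h.p. at most one of the runs $\mu=j/N^2$, $1\le j\le m$, remains in $2\mathcal B$ until time $C\log N$.

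The relative entropy between the laws of $(1+\mu)\mathbf A$ and $\mathbf A$ is $O(N^2\mu^2)$. Generating $y$ from $(1+\mu)\mathbf Ax$ instead of $\mathbf Ax$ costs a further $O(N\mu^2)$. So each of these runs is within $o(1)$ in total variation of the original run, after a rescaling by $1+o(1)$. The original run therefore stays in $\mathcal B$ with probability at most $1/m+o(1)$. Let $m\to\infty$. ∎

### D. One-Bit Measurements

For $B=1$ and real $\beta$, the probability $Z_v(y|\beta z)$ depends on $(\beta,v)$ only through $\beta/\sqrt{\sigma^2+v}$. Hence $\Gamma$ has rank one, $\Gamma_{12}\ne0$, and $\Gamma_{22}=\Gamma_{11}/(2\sigma^4J)$.

At $r=0$ we have $\partial g+|g|^2=0$ and $g\propto y/\sqrt{\sigma^2+v}$. In (21) this gives $\eta\omega=1$ and $\beta\propto\sqrt{\sigma^2+v}$, so $\dot X^0$ is a nonzero multiple of $(1,0)$. Starting (20) from $(1,0)$ yields
$$\sum_{t\ge0}X_2^t\lambda^{-t}=-\frac{p\Gamma_{12}\lambda}{P_{\rm ser}(\lambda)}\qquad\text{or}\qquad-\frac{p\Gamma_{12}\lambda^2(\lambda+1)}{P_{\rm par}(\lambda)} .$$
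Every root outside the closed unit disc is a pole, so the solution grows exponentially. Lemma 8 proves part (b).

To compare the orders, suppose $\Gamma_{11}<2$, and make $\mathbf S$ symmetric by conjugating with $\mathrm{diag}(1,\sqrt p)$. For any quantizer, $\mathbf I-\mathbf S\succ0$. Also $\mathbf I+\mathbf S\succ0$ if $p\Gamma_*<1$, while $\mathbf S$ has an eigenvalue below $-1$ if $p\Gamma_*>1$. This proves (7).

Pairing the parallel eigenvalue equation with its unit eigenvector gives $\lambda^2+b\lambda-(b+s)=0$, where $b$ and $s$ are the Rayleigh quotients of $p\mathbf E$ and $\mathbf S$. This real quadratic is stable if $1-s$, $1-2b-s$, and $1+b+s$ are positive. For $\Gamma$ of rank one, that holds when $p<1/2$ and $p(\Gamma_*-1)<1$. If $p>1/2$, then $P_{\rm par}(-1)=\Gamma_{11}(1-2p)<0$, so there is a root below $-1$.

Let $I(u)=\sigma^{-2}I_0(u/\sigma)$ be the Fisher information of one real one-bit channel. The function $I_0$ is positive and continuous, with Gaussian decay. For $u\sim\mathcal N(0,1/2)$ we have $J=\mathbb EI/2$ and $\Gamma_{11}=2\mathbb E[u^2I]/\mathbb EI$.

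- As $\sigma\to\infty$, $\Gamma_{11}\to1$ and $\Gamma_*\asymp\sigma^{-2}$. For $1/2<p<1/\Gamma_*$, only the serial order is stable.
- As $\sigma\to0$, $\Gamma_{11}\asymp\sigma^2$ and $\Gamma_*\asymp\sigma^{-1}$. For $1/\Gamma_*<p<1/(\Gamma_*-1)$, only the parallel order is stable.

### E. Fine Quantizers

Each ratio of a derivative of $Z_v$ to $Z_v$ is a conditional expectation of a Hermite polynomial of the Gaussian noise. As the quantizer is refined, these ratios converge in every finite moment. Hence the limit map and (21) converge to their unquantized versions.

Without quantization, $\Gamma=\mathbf I$ and $p=\sigma^2/(3c^2)>1$. For either order, all coordinates except $X_2$ become constant after two sweeps, and
$$X_2\leftarrow f(X_2),\qquad f(X)=p\varphi(-X).$$
In (21) we have $\beta=1$ and $\eta\omega=(\sigma^2+1)/(\sigma^2+v)$. Thus $\dot X_2^0\neq0$, and the tangent grows as $(-p)^t$.

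Put $M_j=\int_0^1q^je^{q\psi}dq$. Integration by parts gives $4M_3+\psi M_4=e^\psi=3M_2+\psi M_3$. Therefore
$$4M_3^2-3M_2M_4=e^\psi(M_3-M_4)>0 .$$
It follows that the Schwarzian derivative of $\varphi$, which is $M_4/M_2-\tfrac32(M_3/M_2)^2$, is negative.

The increasing function $f\circ f$ then also has negative Schwarzian derivative, so $((f\circ f)')^{-1/2}$ is strictly convex. Hence $f\circ f$ has at most three fixed points, counted with multiplicity. It is bounded and has slope $p^2>1$ at zero. So it has exactly three, $X_-<0<X_+$, and the outer two have slope in $(0,1)$. They form a two-cycle of $f$ that attracts every $X\ne0$.

Since $f>-3p/2$, there is a compact interval in $(-3p/2,\infty)$ that contains the cycle and that $f$ maps into its interior. Thicken it to a box $\mathcal K$ that the full limit map sends into its interior. For a fine quantizer and small $\rho$, the map $F$ does the same, (6) holds, and $F$ has an attracting two-cycle close to the limiting one.

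By Theorem 1(c), w.h.p. the run stays in $\mathcal K$ forever, and it follows the unquantized limit map with an error as small as we wish. By Lemma 8 it leaves a ball of fixed radius, so $|X_2|$ exceeds a fixed constant at some time. After a bounded number of further sweeps it is close to the two-cycle. Proposition 1(b) gives geometric convergence to an exact cycle of period two.

It remains to separate the two estimates. By (17), $\eta_x$ takes different values at the two points of the cycle. Given $x=0$, the tail of the law of $|m_x|$ determines $k^2\omega$, and its behavior at the origin determines $\pi(0)^2k^2\omega$. This law therefore determines $\pi(0)$, and hence $\eta_x$. So the two limiting laws of $(x,\hat x)$ differ. By Theorem 1(c), the two estimates are separated by at least the $W_2$ distance between these laws, minus $o(1)$. This proves part (c). ∎
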